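# What Environment Invariance Costs: The Sample Complexity of Recovering Causal Parents in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel invariant causal prediction finds the direct causes of a target by comparing conditional mean embeddings across environments. Patel recently argued that estimating those embeddings is what limits recovery. We determine the minimax sample complexity of recovery under the standard source, eigenvalue-decay and embedding conditions, with exponents $\beta$, $c$ and $a$. For $K$ candidate sets and a mean-square margin $\gamma$, it is

$$\frac{\sqrt{N\log K}+\log K}{\gamma}+\min\Big\{\gamma^{-a/\beta},\ \frac N\gamma\Big\},\qquad N=\gamma^{-c/\beta}.$$

The first term is sharp up to constants and the second up to powers of $\log(1/\gamma)$, uniformly in $K$. There are three regimes. Recovery is polynomially cheaper than estimation when $a<\beta+c$, and has the same exponent otherwise. The second term is the price of not knowing the covariate distributions, and such a price is also paid by the Laplace kernel on a cube. The upper bound comes from a test with finite-sample level that needs neither overlap nor a model for the environment indicator. The lower bound holds even under strong overlap.

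## 1 Introduction

When environments intervene on the covariates but leave the mechanism of $Y$ alone, the law of $Y$ given its parents $\mathrm{PA}(Y)$ is the same in all of them. Invariant causal prediction (ICP) [2] tests this property for each candidate set and intersects the accepted sets. In a nonparametric model, everything depends on the test.

Patel [1] expressed the criterion through conditional mean embeddings and asked what it costs to recover $\mathrm{PA}(Y)$. Conditional on successful screening and on an assumed estimation rate, that paper obtains the sufficient sample size

$$\max\big\{s\log d,\ (\log K/\gamma)^{1+c/\beta}\big\}. \tag{1}$$

Here there are $d$ covariates, $s$ parents and $K$ candidate sets, and $\gamma$ is the margin by which wrong sets fail to be invariant. The paper concludes that embedding estimation is the binding constraint. Its experiments point to a second difficulty. Under covariate shift, natural invariance tests are badly miscalibrated, and the test finally adopted has no level guarantee.

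A bound obtained by plugging in estimates cannot show that estimation is necessary, since deciding whether two functions differ is often much easier than learning them. Nor does it show whether calibration is a defect of particular tests or a real cost. We settle both questions with matching upper and lower bounds over all procedures.

The answer has two terms. The first is the cost of detecting a difference between environments in each of $K$ candidates. The second is the cost of distinguishing that difference from an unknown shift in the covariates. For well-specified embeddings the first term dominates, and recovery is much cheaper than (1). For rough embeddings the second dominates, and eventually it reaches the full cost of estimation.

Section 3 defines the problem and Section 4 states the sample complexity. Section 5 gives the procedure that attains it, and Section 6 the constructions showing that it cannot be improved. Proofs are in the appendices.

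## 2 Related Work

ICP [2] has nonlinear versions based on conditional independence tests [3] and on adversarial estimation [4]. Lower bounds on its error probability are known for linear models [5]. We follow the kernel formulation of [1].

Our regularity conditions come from the estimation theory of kernel regression [6] and conditional mean embeddings [7]. Our discrepancy is the numerator of a kernel partial correlation [8], and related discrepancies are compared in [9]. Massiani et al. [10] obtain finite-sample conditional two-sample tests from confidence bounds, so their resolution is that of estimation. Recent kernel tests attain optimal separation in a weaker, smoothed discrepancy [11], or under further conditions on nuisance estimation [12].

Without regularity, conditional independence and conditional two-sample testing are impossible [13, 14]. Minimax results exist for discrete variables [15] and for smooth models in which both conditional laws are regular [16, 17]. Here the law of the environment given the covariates need not be smooth. In high-dimensional linear regression, an unknown covariance is known to make it harder to estimate the explained variance [18]. To our knowledge, the cost of invariance testing under the conditions of [6, 7] was open even for two candidate sets.

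Several of our tools are borrowed. The statistic is a kernel Chow statistic [19], whose diagonal is removed by a Hadamard-square correction from variance estimation and econometrics [20, 21]. One lower bound uses Ingster's random signs [22]. The other combines the hiding of labels in covariates [13] with moment matching [23] and a polynomial argument in the style of collision lower bounds [24].

## 3 Preliminaries

### 3.1 Environments and the invariance discrepancy

We observe independent copies of $(E,X,Y)$, where $E$ is uniform on a fixed number $m\ge2$ of environments. In each environment, $(X,Y)$ follows an acyclic structural causal model. We are given a pool of at most $K$ candidate sets. It may consist of all sets of size at most $s$, in which case $\log K\le s\log(d+1)$ and no screening is involved.

The target has a kernel $k_Y$ with feature map $\phi$. Each candidate $S$ has a kernel $k_S$ with feature map $\psi$. All kernels are measurable and bounded by one, with separable Hilbert spaces. Write

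$$f_{S,e}(x)=\mathbb E[\phi(Y)\mid X_S=x,E=e],\qquad f_S(x)=\mathbb E[\phi(Y)\mid X_S=x].$$

The *invariance discrepancy* is

$$\Delta(S)=\mathbb E\,\|f_{S,E}(X_S)-f_S(X_S)\|^2 .$$

If $k_Y$ is characteristic, then $\Delta(S)=0$ exactly when $Y\perp\!\!\!\perp E\mid X_S$.

### 3.2 Regularity and the recovery problem

For a law $P$ of $X_S$, let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of the integral operator of $k_S$ on $L^2(P)$, with orthonormal eigenfunctions $u_j$. For $f=\sum_j f_ju_j$ with vector coefficients $f_j$, put $\|f\|_{\beta,P}^2=\sum_j\sigma_j^{-\beta}\|f_j\|^2$. The norm is infinite if $f$ has no such expansion.

Fix $\beta\in(0,1]$, $0<c\le a\le1$ and $R\ge1$. A set $S$ is *regular* if the following hold under the law $P_e$ of $X_S$ in each environment:

- (SRC) $\|f_{S,e}\|^2_{\beta,P_e}\le R$;
- (EVD) $\sigma_j\le Rj^{-1/c}$ for all $j$;
- (EMB) $\sum_j\sigma_j^a u_j(x)^2\le R$ almost surely.

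These are the conditions of [6, 7]. The third is automatic when $a=1$, which is the setting of [1].

**Assumption 1 (Modularity).** The mechanism of $Y$ is the same in every environment, and $\mathrm{PA}(Y)$ is in the pool. Under the pooled law $P$ of the parents, $\|f_{\mathrm{PA}(Y)}\|^2_{\beta,P}\le R$.

**Assumption 2 (Margin).** Every candidate $S\not\supseteq\mathrm{PA}(Y)$ is regular and has $\Delta(S)\ge\gamma$.

Let $n^*(\gamma,K)$ be the least sample size such that, for every choice of pool and kernels, some estimator returns $\mathrm{PA}(Y)$ with probability at least $0.9$ in every model satisfying both assumptions. Constants $C$ and the symbol $\asymp$ may depend on $\beta,c,a,R,m$ and on the level $\delta$ below. They never depend on $\gamma$, $K$ or the sample size.

**Remark (The choice of norm).** Patel measures the margin by the Hilbert–Schmidt distance between embedding operators. For $\beta\le1$, no sample size detects such a margin uniformly over regular models. Take $E,Y\in\{\pm1\}$, linear kernels, $X$ uniform on $\{\pm\epsilon\}$, and $f_e(x)=ex$. This model is regular and its operators are $\pm1$ for every $\epsilon\le1$. As $\epsilon\to0$, it becomes indistinguishable from the invariant model $f_e=0$.

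We therefore use the mean-square norm, to which the estimation rate $n^{-\beta/(\beta+c)}$ behind (1) belongs. That rate reaches $\gamma$ at $n=N/\gamma$, where $N=\gamma^{-c/\beta}$. We call $N/\gamma$ the cost of estimation.

## 4 What Recovery Costs

### 4.1 The sample complexity

Define the detection and calibration terms

$$n_{\rm det}=\frac{\sqrt{N\log K}+\log K}{\gamma},\qquad n_{\rm cal}=\min\Big\{\gamma^{-a/\beta},\frac N\gamma\Big\}.$$

**Theorem 1 (Minimax cost of recovery).** Let $R$ exceed a constant depending only on $c$. For all sufficiently small $\gamma$ and all $K\ge2$,

$$\frac1C\Big(n_{\rm det}+\frac{n_{\rm cal}}{\log^{16}(1/\gamma)}\Big)\ \le\ n^*(\gamma,K)\ \le\ C\Big(n_{\rm det}+n_{\rm cal}\log\frac1\gamma\Big).$$

The lower bound holds already for binary $Y$, a single parent, and models in which $\mathrm{PA}(Y)$ is the only invariant set. In these models, the laws of each candidate in any two environments have likelihood ratio at most $3$.

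The hard models thus satisfy both activation assumptions of [1] and have strong overlap. The upper bound uses neither overlap nor descendant activation.

**Corollary 2 (When estimation binds).** For fixed $K$, we have $n^*=\gamma^{-\theta+o(1)}$, where

$$\theta=\frac1\beta\,\operatorname{median}\Big\{\beta+\frac c2,\ a,\ \beta+c\Big\}.$$

| Regime | $\theta$ | What limits recovery |
|---|---|---|
| $a\le\beta+c/2$ | $1+c/(2\beta)$ | detecting the signal |
| $\beta+c/2<a<\beta+c$ | $a/\beta$ | the unknown covariate shift |
| $a\ge\beta+c$ | $1+c/\beta$ | the same, at the full cost of estimation |

Under the conditions of [1], estimation is therefore binding if and only if $\beta+c\le1$. In the well-specified case $\beta=1$, the exponent is $1+c/2$, compared with $1+c$ in (1).

The number of candidates does not separate from the nonparametric cost either. The lower bound contains $\sqrt{N\log d}/\gamma$ when the pool consists of $d$ singletons. It applies to every estimator, including those that screen first.

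### 4.2 Where the calibration term comes from

**Proposition 3 (Known covariate laws).** In the setting of Theorem 1, let $K=2$, and give the estimator the law of $(E,X_S)$ for each candidate. The sample complexity is then of order $\sqrt N/\gamma$ in all three regimes.

The slower exponents in Corollary 2 are thus caused entirely by not knowing how the environments move the covariates.

### 4.3 The Laplace kernel

Theorem 1 is a worst case over kernels, and its lower bound uses the linear kernel on the unit ball of $\ell^2$. The same methods determine the cost for a standard kernel.

**Theorem 4 (Laplace kernel).** Fix $s\ge2$ and put $c=s/(s+1)$. Suppose each candidate has at most $s$ coordinates, each in $[0,1]$, and carries the kernel $e^{-\|x-x'\|}$. Let regularity mean (SRC) alone, so that the covariate laws are arbitrary. For large enough $R$, small enough $\gamma$ and all $K\ge2$, the sample complexity lies between

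$$\frac1C\Big(n_{\rm det}+\frac{N}{\gamma^{1-c}\log^{8}(1/\gamma)}\Big)\qquad\text{and}\qquad C\Big(n_{\rm det}+\frac N{\gamma^{1-c}}\Big).$$

For fixed $K$, calibration has the larger exponent exactly when $\beta<1/2$.

## 5 Algorithm

### 5.1 The statistic

Fix a candidate $S$, drop it from the notation, and take $n$ observations and a ridge parameter $\lambda>0$. Put

$$G_{ij}=\frac{k(X_i,X_j)}{n\lambda},\quad \tilde G_{ij}=G_{ij}\mathbf 1\{E_i=E_j\},\quad Q=(I+G)^{-1},\quad \tilde Q=(I+\tilde G)^{-1}.$$

The quadratic form of $Q$ is the penalised residual sum of squares of a pooled ridge regression. That of $\tilde Q$ is the same quantity when each environment is fitted separately. Their difference measures departure from invariance, but it is biased by the unknown conditional variances of $\phi(Y_i)$.

This bias comes from the diagonal. Deleting the diagonal would spoil the cancellation of the shared mechanism, so we remove it with a term built from residuals. Define

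$$h_i=1-Q_{ii},\quad \tilde h_i=1-\tilde Q_{ii},\quad \hat N=\sum_i\tilde h_i,\quad L=\{i:\tilde h_i\le\tfrac14\},\quad B=n-|L|.$$

Let $W=\operatorname{diag}(w)$, where $w$ vanishes outside $L$ and solves

$$\sum_{j\in L}(\tilde Q_{ij})^2\,w_j=\tilde h_i-h_i\qquad(i\in L). \tag{2}$$

The statistic is

$$T=\sum_{i,j}A_{ij}\,k_Y(Y_i,Y_j),\qquad A=Q-\tilde Q-\tilde QW\tilde Q .$$

The diagonal of $A$ vanishes on $L$, so only the $B$ points of high leverage contribute variance bias.

Matrices act on tuples of Hilbert-space vectors in the natural way. Write $\mu_i=f_{E_i}(X_i)$, $U=\langle\mu,Q\mu\rangle$ and $\tilde U=\langle\mu,\tilde Q\mu\rangle$.

**Lemma 5 (Behaviour on any design).** System (2) has a unique solution. There is an absolute constant $C_0$ such that, for $t\ge1$ and conditionally on any design $(E_i,X_i)_{i\le n}$, with probability at least $1-e^{-t}$,

$$\tfrac12U-3\tilde U-\rho_t\ \le\ T\ \le\ 2U+\tilde U+\rho_t,\qquad \rho_t=B+C_0\big(\sqrt{\hat Nt}+t\big).$$

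### 5.2 The test and the selection rule

When $\beta<1$, a few observations with large approximation error can mask the signal, and among many candidates this may happen to at least one. We protect against it by trying many subsamples.

Given $2n$ observations and a level $\delta\in(0,1)$, set

$$\ell=\log(8K/\delta),\qquad t=6\ell,\qquad \bar U=2mnR\lambda^\beta/\delta .$$

Draw $\lceil e^{4\ell}\rceil$ independent, uniformly random subsamples of size $n$. Reject $S$ if $T>3\bar U+\rho_t$ on at least one of them. Return the intersection $\hat S$ of the accepted candidates, or the empty set if there are none. The running time is polynomial in $n$, $K$ and $1/\delta$.

**Theorem 6 (Coverage and recovery).**

1. Under Assumption 1 alone, $\Pr[\hat S\subseteq\mathrm{PA}(Y)]\ge1-\delta$ for every $n$ and $\lambda$.
2. There are constants $C_1,C_2$ with the following property. If Assumption 2 also holds, $\gamma\le1/2$, $\lambda=(\gamma/C_1)^{1/\beta}$ and $n\ge C_2(n_{\rm det}+n_{\rm cal}\log(1/\gamma))$, then $\Pr[\hat S=\mathrm{PA}(Y)]\ge1-2\delta$.

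## 6 Lower Bounds

In this section $E,Y\in\{\pm1\}$, $\phi(y)=y$, $\gamma\le1/96$, and the candidates are singletons. The covariate space contains five distinguished *sites* $o,z_+,z_-,z'_+,z'_-$. All other points used below are distinct from them. Appendix C specifies their geometry.

Both constructions include *anchor observations*. To generate one, draw $(E,Y)=(e,y)$ with probability $(1+ey/4)/4$. Then, independently for each covariate, set $X_i=z'_\omega$ with probability

$$\frac{(1+\omega e/2)(1+\omega y/2)}{2(1+ey/4)},\qquad\omega=\pm1 .$$

Given $r$ of these covariates, the law of $(E,Y)$ is proportional to a product measure times $(1+ey/4)^{1-r}$. So anchor observations are compatible with invariance only for sets of size one.

In each model below, exactly one singleton $\{j\}$ is invariant. Generating $X_j$, then $Y$, then the other covariates gives a modular structural causal model with $\mathrm{PA}(Y)=\{j\}$.

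### 6.1 Many candidates

Take $K$ covariates, $2M$ points $x_{l,\pm}$, an index $j\le K$, and signs $\zeta_{il}$. Put $\eta=\sqrt{2\gamma}$. With probability $1/2$, draw an anchor observation. Otherwise draw $(E,Y)$ uniformly and, independently for each $i$, set $X_i=x_{l,\omega}$ with probability

$$\frac{1+\mathbf 1\{i\ne j\}\,\eta\,\zeta_{il}\,\omega EY}{2M}.$$

Then $\Delta(\{j\})=0$, and $\Delta(\{i\})=\gamma$ for $i\ne j$.

**Proposition 7 (Detection).** An estimator that finds $j$ with probability at least $0.9$, for all $j$ and $\zeta$, needs $n\ge(\sqrt{M\log K}+\log K)/(C\gamma)$.

### 6.2 A covariate shift that imitates a change of mechanism

Take $M$ disjoint *cells* carrying probability measures $\nu_1,\dots,\nu_M$, and put $q=96\gamma/M$. Give each cell an *order* $J\in\{1,2,\dots,\infty\}$. A cell $l$ of finite order has $J$ atoms for each tag $\omega=\pm1$, all drawn independently from $\nu_l$ once and for all.

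To generate an observation in a cell, draw a uniform tag $\omega$. Then draw $E$ and $Y$ independently, each with mean $\omega/2$. If $J$ is finite, let $X$ be a uniformly chosen atom with tag $\omega$. If $J=\infty$, draw $X$ afresh from $\nu_l$.

When $J$ is finite and the atoms are distinct, $X$ determines the tag, so $Y\perp\!\!\!\perp E\mid X$ in that cell. When $J=\infty$, the tag is hidden and $f_e=e/4$ throughout the cell.

A *cell law* chooses each cell with probability $q$. With the remaining probability it sets $X=o$ and draws $(E,Y)$ uniformly. Two cell laws define a model with two covariates, in which each of the following has probability $1/3$:

- $(E,X_1,Y)$ follows the first cell law and $X_2=z_Y$;
- $(E,X_2,Y)$ follows the second cell law and $X_1=z_Y$;
- the observation is an anchor observation.

If all atoms in each cell are distinct, then $\Delta(\{i\})$ equals $q/48$ times the number of infinite-order cells of $X_i$.

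**Proposition 8 (Calibration).** Let $p\ge1$ be an integer and $n\le1/q$. There is a prior on these models under which:

- every finite order is at most $16p^4$;
- all cells of $X_1$ have finite order;
- the cells of $X_2$ independently have infinite order with probability at least $2/3$.

The laws of $n$ observations under this prior and under its mirror image, with $X_1$ and $X_2$ exchanged, differ by at most $2M/p!$ in total variation.

The order of a cell is visible only through repeated covariate values, and the probability of any pattern of repetitions is a polynomial in $1/J$. A signed mixture of finite orders can therefore reproduce $J=\infty$ exactly.

## 7 Discussion

The calibration difficulty observed in [1] has a counterpart that no test avoids. In the models of Section 6.2, the environments overlap strongly, and with two environments even the regression of $E$ on each candidate satisfies the source condition. Neither trimming nor a doubly robust correction can remove the term $n_{\rm cal}$.

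In the procedure, that term corresponds to an observable quantity, the number $B$ of high-leverage points. The bias they cause falls below the signal $n\gamma$ either when they have almost disappeared, at $n\approx\gamma^{-a/\beta}$, or when the signal exceeds their largest possible number, at $n\approx N/\gamma$.

The results have limits. The logarithmic gap in the calibration term remains open, as does the sharp dependence on a growing number of environments. The test needs $\beta$ and $R$; some such knowledge is unavoidable for a level guarantee [13, 14]. Its constants and its number of subsamples were chosen for the proof, and we make no empirical claims.

## 8 Conclusion

Recovering causal parents by kernel invariance costs a detection term plus a calibration term. Only the first depends on the number of candidates. The second decides whether the embeddings must in effect be estimated, which happens exactly when $a\ge\beta+c$.

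## A Proofs for Section 5

### Standard facts

We use three concentration inequalities.

**(F1) Convex concentration [25].** Let $Z_1,\dots,Z_n$ be independent Hilbert-space vectors of norm at most $2$. If $F$ is convex and $1$-Lipschitz, then $\Pr[|F(Z)-\operatorname{med}F(Z)|\ge r]\le4e^{-r^2/64}$.

Apply this to $F=\|V^{1/2}Z\|$ for a matrix $0\preceq V\preceq I$. Integrating the tail shows that the median is within an absolute constant of $(\mathbb EF^2)^{1/2}$. So for $t\ge1$, with probability at least $1-e^{-t}$,

$$|\langle Z,VZ\rangle-\mathbb E\langle Z,VZ\rangle|\le C\big(\sqrt{t\,\mathbb E\langle Z,VZ\rangle}+t\big). \tag{3}$$

**(F2) Operator Bernstein [26, §7.3; 27].** Let $Z_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$. Then $\mathbb E\|\sum_iZ_i\|\le C(\sqrt{\|V\|\vartheta}+b\vartheta)$, where $\vartheta=\log(1+\operatorname{tr}V/\|V\|)$.

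**(F3) Bousquet's inequality [28].** Let $F=\sup_g\sum_i(\mathbb Eg(Z_i)-g(Z_i))$ for i.i.d. $Z_i$, over a separable class with $0\le g\le b$ and $\sum_i\operatorname{Var}g(Z_i)\le v$. Then $F\le2\mathbb EF+\sqrt{2vt}+2bt$ with probability at least $1-e^{-t}$.

We also use three elementary facts about ridge regression. Let $\mathcal H$ be the space of functions $x\mapsto\Gamma\psi(x)$ with $\Gamma$ Hilbert–Schmidt, normed by $\|\Gamma\|_{\rm HS}$. First,

$$U=\min_{g\in\mathcal H}\sum_i\|\mu_i-g(X_i)\|^2+n\lambda\|g\|_{\mathcal H}^2, \tag{4}$$

and $\tilde U$ is the sum of the corresponding minima within each environment. Second, if $\|f\|^2_{\beta,P}\le R$, then

$$\min_{g\in\mathcal H}\|f-g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H}^2=\sum_j\frac{\lambda\|f_j\|^2}{\sigma_j+\lambda}\le R\lambda^\beta. \tag{5}$$

Third, let $V$ be positive and trace class, $\Pi$ an orthogonal projection, and $r>0$. Since $V(V+r)^{-1}$ is dominated by both $I$ and $V/r$,

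$$\operatorname{tr}V(V+r)^{-1}\le\operatorname{rank}\Pi+\operatorname{tr}\big((I-\Pi)V\big)/r. \tag{6}$$

Write $\hat\Sigma_e=\sum_{i:E_i=e}\psi(X_i)\otimes\psi(X_i)$, so that $\tilde h_i=\langle\psi(X_i),(\hat\Sigma_{E_i}+n\lambda)^{-1}\psi(X_i)\rangle$. Write $\Sigma_e=\mathbb E[\psi(X)\otimes\psi(X)\mid E=e]$.

### Proof of Lemma 5

For a positive definite matrix, a principal block of the inverse dominates the inverse of that block. Hence $0\le h_i\le\tilde h_i$. Since $\tilde Q^2\preceq\tilde Q$, each $i\in L$ satisfies

$$(\tilde Q_{ii})^2-\sum_{j\ne i}(\tilde Q_{ij})^2\ge2(\tilde Q_{ii})^2-\tilde Q_{ii}\ge\tfrac38 .$$

The symmetric matrix in (2) is thus strictly diagonally dominant, and its inverse has norm at most $8/3$ on both $\ell^\infty$ and $\ell^1$. It follows that $\|w\|_\infty\le1$ and $\|w\|_1\le3\hat N$.

By (2), $A_{ii}=0$ on $L$. Elsewhere, $|A_{ii}|\le\tilde h_i+\tilde Q_{ii}=1$.

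Put $\varepsilon_i=\phi(Y_i)-\mu_i$. Given the design, these vectors are independent and centred, with $\|\varepsilon_i\|\le2$ and $\mathbb E\|\varepsilon_i\|^2\le1$. We have

$$T=\langle\mu,A\mu\rangle+2\langle A\mu,\varepsilon\rangle+\langle\varepsilon,A\varepsilon\rangle .$$

The first term lies in $[U-2\tilde U,U]$, because $|\langle\tilde Q\mu,W\tilde Q\mu\rangle|\le\tilde U$.

For the second, $\|A\mu\|\le\sqrt U+2\sqrt{\tilde U}$. Hoeffding's inequality bounds its absolute value by $C\sqrt t\,\|A\mu\|\le U/2+\tilde U+Ct$.

The third has mean at most $B$ in absolute value. Split $W$ into its positive and negative parts, so that

$$A=(I-\tilde Q)-(I-Q)-\tilde QW_+\tilde Q+\tilde QW_-\tilde Q .$$

Each of the four matrices is a positive contraction with trace at most $3\hat N$. By (3), the third term deviates from its mean by at most $C(\sqrt{\hat Nt}+t)$.

Applying the five probability bounds with $t+\log5$ in place of $t$ completes the proof. ∎

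### Proof of Theorem 6

**Coverage.** Let $S=\mathrm{PA}(Y)$, so that $\mu_i=f(X_i)$ for a common $f$. Take $g$ from (5) under the pooled law. By (4), on every subsample both $U$ and $\tilde U$ are at most

$$\sum_{i\le2n}\|f(X_i)-g(X_i)\|^2+mn\lambda\|g\|_{\mathcal H}^2 .$$

This has mean at most $mnR\lambda^\beta$, so it exceeds $\bar U$ with probability at most $\delta/2$. The bound of Lemma 5 fails on some subsample with probability at most $\lceil e^{4\ell}\rceil e^{-t}\le e^{-\ell}\le\delta/2$. Outside these events $\mathrm{PA}(Y)$ is accepted, which proves part 1.

**Recovery.** It suffices to show that each candidate $S\not\supseteq\mathrm{PA}(Y)$ is accepted with probability at most $7e^{-\ell}\le\delta/K$. Note that $\ell\asymp\log K$, so we may assume $n\gamma\ge8t$.

*Step 1: some subsample has small $\tilde U$ and $\hat N$.* Let $g_e$ attain (5) for $f_e$ under $P_e$. Let $\Pi_e$ project onto the eigenvectors of $\Sigma_e$ with eigenvalue above $\lambda$. By (EVD),

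$$\operatorname{rank}\Pi_e\le C\lambda^{-c},\qquad\operatorname{tr}\big((I-\Pi_e)\Sigma_e\big)\le C\lambda^{1-c}.$$

For $c=1$, the second bound follows from $\operatorname{tr}\Sigma_e\le1$. The nonnegative variables

$$\xi_i=\lambda^{-\beta}\|(f_{E_i}-g_{E_i})(X_i)\|^2+\lambda^{c-1}\|(I-\Pi_{E_i})\psi(X_i)\|^2$$

therefore have mean at most a constant $C_3$. Call $i$ *bad* if $\xi_i>2nC_3/\ell$.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean at most $\ell$ exceeds $3\ell$ with probability at most $e^{-\ell}$. Apply this to the number of bad indices, and to the sum of $\xi_i\ell/(2nC_3)$ over the others. With probability at least $1-2e^{-\ell}$, there are at most $3\ell$ bad indices, and the remaining $\xi_i$ sum to at most $6C_3n$.

Since $n\ge6\ell$, a random subsample then avoids all bad indices with probability at least $3^{-3\ell}$. One of the drawn subsamples does so, except with probability $\exp(-e^{4\ell}3^{-3\ell})\le e^{-\ell}$. On that subsample, (4), (5) and (6) give

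$$\tilde U\le Cn\lambda^\beta,\qquad\hat N\le C\lambda^{-c},\qquad B\le4\hat N\le C\lambda^{-c}. \tag{7}$$

Steps 2 and 3 concern one subsample chosen independently of the data, which is therefore i.i.d.

*Step 2: $U$ is large.* Let $v(x)=\mathbb E[\|f_E(x)-f(x)\|^2\mid X=x]\in[0,1]$, where $f$ is the pooled embedding. Its mean is $\Delta(S)\ge\gamma$. By Chernoff's bound, $\sum_iv(X_i)\ge n\gamma/2$ except with probability $e^{-t}$.

Condition on $X_1,\dots,X_n$ but not on the environment labels. Then $Q$ is fixed and the $\mu_i$ are independent, so $\mathbb E[U\mid X_1,\dots,X_n]\ge\sum_iQ_{ii}v(X_i)$. Whatever the labels, $Q_{ii}\ge3/4$ on $L$, so this sum is at least $\frac34(\sum_iv(X_i)-B)$. By (3), $U$ is at least half its conditional mean minus $Ct$, except with probability $e^{-t}$. Thus, except with probability $2e^{-t}$,

$$U\ge\tfrac3{16}n\gamma-B-Ct. \tag{8}$$

*Step 3: if $n\ge C\lambda^{-a}\log(2/\lambda)$, then $B\le Ct$ except with probability $e^{-t}$.* Fix $e$ and define

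$$y_i=\sqrt{m/n}\;\mathbf 1\{E_i=e\}(\Sigma_e+m\lambda)^{-1/2}\psi(X_i),$$

$$Z=\sum_iy_i\otimes y_i,\qquad\Theta=Z+m\lambda(\Sigma_e+m\lambda)^{-1}.$$

Then $\mathbb E\Theta=I$, and $\tilde h_i=\langle y_i,\Theta^{-1}y_i\rangle$ whenever $E_i=e$. By (EMB) and the inequality $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^a$, we have $\|y_i\|^2\le b:=mR\lambda^{-a}/n$. The hypothesis on $n$ makes $b\log(2/\lambda)$ as small as we wish.

Apply (F2) with $V=b(\mathbb EZ+\Pi_0)$, where $\Pi_0$ is any rank-one projection. Here $b\le\|V\|\le2b$ and $\operatorname{tr}V\le b(1+1/\lambda)$. This gives $\mathbb E\|I-\Theta\|\le1/8$.

Put $r=\lceil t+\log m\rceil$ and let $F=\sup_\Pi\operatorname{tr}\Pi(I-\Theta)$, over projections of rank at most $r$. This is a supremum of the form in (F3), with $g(y)=\|\Pi y\|^2$, variance bound $br$, and $\mathbb EF\le r/8$. For small $b$ we get $F<r/2$, except with probability $e^{-r}\le e^{-t}/m$.

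On that event, $\Theta$ has fewer than $r$ eigenvalues below $1/2$. Let $\Pi$ be their spectral projection. For $E_i=e$,

$$\tilde h_i\le2b+\langle y_i,\Theta^{-1}\Pi y_i\rangle .$$

Since $Z\preceq\Theta$, the last terms sum to $\operatorname{tr}(\Theta^{-1}\Pi Z)\le r$. If $b\le1/16$, at most $8r$ indices in environment $e$ therefore have $\tilde h_i>1/4$. Summing over $e$ proves the claim.

*Step 4: conclusion.* A union bound makes (8), Step 3 and Lemma 5 hold on all subsamples, except with probability $4e^{-\ell}$. On the subsample from Step 1,

$$T-(3\bar U+\rho_t)\ge\tfrac3{32}n\gamma-C\big(n\lambda^\beta+B+\sqrt{\lambda^{-c}\ell}+\ell\big). \tag{9}$$

Choosing $C_1$ large makes $Cn\lambda^\beta\le n\gamma/100$. The condition $n\ge C_2n_{\rm det}$ gives the same bound for the last two terms. For $B$, use (7) if $n_{\rm cal}=N/\gamma$, and Step 3 otherwise. The right side of (9) is then positive, and $S$ is rejected. ∎

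## B Proofs for Section 6

### Proof of Proposition 7

Let $\mathbf P_j$ be the law of the sample averaged over uniform signs $\zeta$. Let $\mathbf P_0$ be the analogous law in which no covariate is exceptional.

Condition on which observations are anchors, on all $(E,Y)$ values, and on the index $l$ of $X_j$ in each non-anchor observation. These have the same law under $\mathbf P_j$ and $\mathbf P_0$. The conditional laws differ only in the signs $s=\omega EY$ belonging to $X_j$, and they factorise over $l$.

If an index $l$ occurs $k$ times, its signs are uniform under $\mathbf P_j$. Under $\mathbf P_0$ their relative density is

$$\Lambda=\tfrac12\prod_{i\le k}(1+\eta s_i)+\tfrac12\prod_{i\le k}(1-\eta s_i)\ge(1-\eta^2)^{k/2}\ge e^{-k\eta^2}.$$

So $\mathbb E[-\log\Lambda]\le k\eta^2$. If $k\eta^2\le1$, the inequality $-\log\Lambda\le(1-\Lambda)+(1-\Lambda)^2/\Lambda$ also gives

$$\mathbb E[-\log\Lambda]\le3\operatorname{Var}\Lambda=3\sum_{r\ge2\text{ even}}\binom kr\eta^{2r}\le Ck(k-1)\eta^4 .$$

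If $k\eta^2>1$, the first bound implies the same final estimate. Summing over $l$ and taking expectations,

$$\mathrm{KL}(\mathbf P_j\|\mathbf P_0)\le C\min\{n\gamma,\ n^2\gamma^2/M\}.$$

Some $j$ is returned with probability at most $1/K$ under $\mathbf P_0$, and with probability at least $0.9$ under $\mathbf P_j$. By data processing, the divergence for that $j$ is at least $0.9\log K-0.33\ge0.4\log K$. Both terms in the minimum must therefore be at least a constant times $\log K$. ∎

### Proof of Proposition 8

*Extrapolation.* Put $J_0=4p^2$. Every point of $[0,1/J_0]$ is within $J_0^{-2}$ of a node $1/J$ with $J_0\le J\le J_0^2$. If $\pi$ is a polynomial of degree at most $p$, Markov's inequality for derivatives gives $\|\pi'\|_\infty\le2p^2J_0\|\pi\|_\infty$ on this interval. Hence

$$\|\pi\|_\infty\le\max_J|\pi(1/J)|+\tfrac12\|\pi\|_\infty,$$

and so $|\pi(0)|\le2\max_J|\pi(1/J)|$. By the Hahn–Banach theorem, there are weights $\alpha_J$ with

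$$\sum_J|\alpha_J|\le2,\qquad\sum_J\alpha_J\pi(1/J)=\pi(0)\quad\text{whenever }\deg\pi\le p. \tag{10}$$

In particular $\sum_J\alpha_J=1$, so $\alpha:=\sum_J\alpha_J^+\le3/2$.

Give each cell of $X_1$ order $J$ with probability $\alpha_J^+/\alpha$. Give each cell of $X_2$ order $J$ with probability $\alpha_J^-/\alpha$, and order $\infty$ with probability $1/\alpha$. Make all choices independently.

*One cell.* Consider at most $p$ observations from a cell of order $J$, averaged over its atoms. Condition on the tags, with $r_\omega$ observations having tag $\omega$. A given pattern of coincidences among the atom indices, with $b_\omega$ distinct indices for tag $\omega$, has probability

$$\prod_{\omega=\pm1}\frac{J(J-1)\cdots(J-b_\omega+1)}{J^{r_\omega}} .$$

This is a polynomial in $1/J$ of degree at most $p$. At $1/J=0$ it equals one for the pattern without coincidences and zero for all others. Given the pattern, the law of the observations does not depend on $J$, and without coincidences it is the law for $J=\infty$. By (10), the two distributions of orders give exactly the same law to these observations.

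*All cells.* The allocation of observations to the three components, to the $2M$ cells and to $o$ has the same law under both priors. Given the allocation, different cells are independent, and observations outside cells have a fixed law. The two conditional laws therefore agree unless some cell receives more than $p$ observations. That event has probability at most $2M(nq)^p/p!\le2M/p!$. ∎

## C Proofs for Section 4

### Proof of Theorem 1 and Corollary 2

The upper bound is Theorem 6 with $\delta=1/20$. For the lower bound, we realise the constructions of Section 6 with the linear kernel on the unit ball of $\ell^2$.

We verify regularity for $m=2$, under each environment's law and under the pooled law. This suffices for all $m$. Keep the label with probability $2/m$, and otherwise replace it by a uniform choice among $m-2$ new labels. The new environments have the pooled law, every discrepancy is multiplied by $2/m$, and the data become no more informative.

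Take $o=0$, $z_\pm=\pm z$ and $z'_\pm=\pm z'$, where $z,z'$ are orthonormal and orthogonal to all other points used. The sites contribute at most two eigenvalues, and the sum in (EMB) is at most $3$ there.

Each regression function is the sum of a part supported on the sites, of $\mathcal H$-norm at most $2$, and a remainder $g$. Since $\|\cdot\|_{\beta,P}\le\|\cdot\|_{\mathcal H}$, only $g$ needs attention. By Hölder's inequality,

$$\|g\|^2_{\beta,P}\le\|g\|_{L^2(P)}^{2(1-\beta)}\|g\|_{\mathcal H}^{2\beta}.$$

So (SRC), and the source condition in Assumption 1, follow once

$$\|g\|^2_{L^2(P)}\le C\gamma,\qquad\|g\|^2_{\mathcal H}\le C\gamma^{1-1/\beta}, \tag{11}$$

with constants independent of $R$. The first inequality holds in both constructions, because $\eta^2=2\gamma$ in one and $Mq=96\gamma$ in the other.

**The detection term.** In Section 6.1 take $\lambda=\gamma^{1/\beta}$, $M=\lfloor\lambda^{-c}\rfloor$ and $x_{l,\pm}=\pm\sqrt{M\lambda}\,v_l$, with the $v_l$ orthonormal. These points contribute $M$ eigenvalues equal to $\lambda/2$, so (EVD) holds. At each of them the sum in (EMB) is at most $2M\lambda^a\le2$. Finally $\|g\|_{\mathcal H}^2\le\eta^2/\lambda$, which gives (11). Proposition 7 yields $n^*\ge n_{\rm det}/C$.

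**The calibration term.** Put $a'=\min\{a,\beta+c\}$, so that $n_{\rm cal}=\gamma^{-a'/\beta}$. We may assume $a'>\beta+c/2$, since otherwise $n_{\rm cal}\le Cn_{\rm det}$. In Section 6.2 take

$$p=\lceil\log(1/\gamma)\rceil,\quad\bar J=16p^4,\quad D=\bar J^3,\quad\lambda=\bar J\gamma^{1/\beta},\quad M=\Big\lfloor\frac{96\gamma}{D\lambda^{a'}}\Big\rfloor .$$

As $\gamma\to0$, $M$ tends to infinity and is bounded by a power of $1/\gamma$. Also $D\lambda^{a'}\le q\le2D\lambda^{a'}$, so $\kappa:=\lambda/q\le1$.

Give the cells mutually orthogonal subspaces of dimension $D+1$. In its subspace, let $\nu_l$ be uniform on the points

$$\sqrt{\kappa/2}\,\big(1,\ \tau/\sqrt D\big),\qquad\tau\in\{\pm1\}^D .$$

By Hoeffding's inequality, all pairs of atoms in a common cell satisfy $|\langle\tau,\tau'\rangle|\le D/(4\bar J)$, except with probability $CM\bar J^2e^{-\bar J/32}=o(1)$. We work on this event, on which the atoms are distinct.

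*(SRC).* The Gram matrix of the atoms in a cell dominates $(\kappa/4)I$. Their values $\pm1/2$ can therefore be interpolated with squared norm at most $2\bar J/\kappa$. In a cell of infinite order, the constant $e/4$ has squared norm $1/(8\kappa)$. Hence

$$\|g\|_{\mathcal H}^2\le2M\bar J/\kappa=192\gamma^{1-1/\beta}.$$

*(EVD).* Each cell's block of the covariance operator has trace at most $q\kappa=\lambda$. Together the blocks have rank at most $M(D+1)\le192\gamma\lambda^{-a'}\le192\lambda^{-c}$. So $\sigma_jj^{1/c}\le194^{1/c}$ for every $j$.

*(EMB).* An atom has mass at least $q/(12\bar J)$, so Bessel's inequality gives $\sum_ju_j(x)^2\le12\bar J/q$ there. In a cell of infinite order, symmetry gives $\sum_ju_j(x)^2=3(D+1)/q$. In both cases,

$$\sum_j\sigma_j^au_j(x)^2\le6D\lambda^a/q\le6 .$$

*Margin.* Under the prior of Proposition 8, at least $M/2$ cells of $X_2$ have infinite order with probability $1-o(1)$. In that case $\Delta(\{2\})\ge Mq/96=\gamma$.

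The prior therefore puts mass $1-o(1)$ on admissible models with $\mathrm{PA}(Y)=\{1\}$, and its mirror image does the same with $\mathrm{PA}(Y)=\{2\}$. For $n\le1/q$, the two sample laws are within $2M/p!=o(1)$ in total variation, so recovery with probability $0.9$ is impossible. It remains to note that

$$\frac1q\ge\frac{\gamma^{-a'/\beta}}{2\bar J^4}\ge\frac{n_{\rm cal}}{C\log^{16}(1/\gamma)} .$$

**The remaining claims.** In both constructions, $\Pr[E=e\mid X_i]\in[1/4,3/4]$, which bounds the likelihood ratios by $3$. The empty set is not invariant because $\mathbb E[EY]>0$. Sets of two or more covariates are not invariant because of the anchor observations. Corollary 2 follows by comparing exponents. ∎

### Proof of Proposition 3

In Section 6.1, the law of $(E,X_i)$ depends on neither $j$ nor $\zeta$. This gives the lower bound.

For the upper bound, let $\mathcal L$ and $\tilde{\mathcal L}$ be the integral operators with kernels $k(x,x')$ and $k(x,x')\mathbf 1\{e=e'\}$, under the known law of $(E,X)$. Let $U$ and $\tilde U$ be the quadratic forms of $\lambda(\mathcal L+\lambda)^{-1}$ and $\lambda(\tilde{\mathcal L}+\lambda)^{-1}$ at the function $\mu(e,x)=f_e(x)$. Let $\mathcal A$ be the first of these operators minus the second. It is Hilbert–Schmidt, and so has a square-integrable kernel.

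The population form of (4), together with (5), gives $U,\tilde U\le mR\lambda^\beta$ for $\mathrm{PA}(Y)$. For a candidate omitting a parent, it gives $U\ge\gamma$ and $\tilde U\le mR\lambda^\beta$. For such a candidate, (6) applied with the projection onto the joint range of the $\Pi_e$ also gives $\|\mathcal A\|^2_{\rm HS}\le C\lambda^{-c}$.

The U-statistic with kernel $\mathcal A((e,x),(e',x'))\,k_Y(y,y')$ has mean $U-\tilde U$. Its variance is at most

$$C\big(\|\mathcal A\mu\|^2/n+\|\mathcal A\|^2_{\rm HS}/n^2\big),\qquad\text{where }\|\mathcal A\mu\|^2\le2(U+\tilde U).$$

Reject when it exceeds $C(\lambda^\beta+(1+\|\mathcal A\|_{\rm HS})/n)$. Take $\lambda^\beta$ to be a small multiple of $\gamma$, and $n$ a large multiple of $\sqrt N/\gamma$. Chebyshev's inequality then makes both error probabilities at most $1/20$. ∎

### Proof of Theorem 4

**Upper bound.** The Laplace kernel satisfies $\|\psi(x)-\psi(x')\|^2\le2\|x-x'\|$. For each $j\ge1$, projecting onto the features of a grid gives a projection $\Pi$ of rank at most $j$ with

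$$\|(I-\Pi)\psi(x)\|^2\le Cj^{-1/s}\quad\text{for all }x .$$

Under any covariate law, it follows that $j\sigma_{2j}\le\sum_{i>j}\sigma_i\le Cj^{-1/s}$. This is (EVD) with $c=s/(s+1)$.

The proof of Theorem 6 used (EMB) only in Step 3, which we now replace. Suppose $B_e$ points of environment $e$ have leverage above $1/4$. Deleting all other points can only increase their leverages, so (6) gives

$$B_e/4\le j+CB_ej^{-1/s}/(n\lambda).$$

Choose $j$ to be the least integer making the last term at most $B_e/8$. Then $B\le C(1+(n\lambda)^{-s})$ on every design. This is a small multiple of $n\gamma$ once $n$ is a large multiple of $1/\gamma+\lambda^{-c}\gamma^{c-1}$. Inequality (9) completes the upper bound.

**Lower bound.** Let each covariate of Section 6 be a separate block of $s$ coordinates. Place the five sites at fixed points in the interior of $[3/4,1]^s$, and all other points in $[0,1/2]^s$. Fixed smooth bumps interpolate the values at the sites with bounded norm. As before, it remains to check the second inequality in (11).

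The Hilbert space of the Laplace kernel is the Sobolev space $H^{(s+1)/2}$, with an equivalent norm. Let $\chi_i$ be smooth bumps with disjoint supports, obtained by translating finitely many fixed shapes and scaling them by factors $r_i\le1$. For integer $k$, including $k=0$, disjointness gives

$$\Big\|\sum_i\theta_i\chi_i\Big\|^2_{H^k}\le C\sum_i\theta_i^2r_i^{s-2k}.$$

Interpolating this linear map between $k=0$ and $k=s$ yields

$$\Big\|\sum_i\theta_i\chi_i\Big\|^2_{\mathcal H}\le C\sum_i\theta_i^2/r_i. \tag{12}$$

In Section 6.1, take $M=\lfloor N\rfloor$ and place the points on a grid with spacing of order $M^{-1/s}$. By (12), $\|g\|_{\mathcal H}^2\le C\gamma M^{1/c}\le C\gamma^{1-1/\beta}$. Proposition 7 gives the term $n_{\rm det}$.

If $\beta\ge1/2$, that term dominates $N/\gamma^{1-c}$, so suppose $\beta<1/2$. In Section 6.2, keep $p$ and $\bar J$ as in the proof of Theorem 1, and take

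$$M=\big\lfloor(\gamma^{1-1/\beta}/\bar J^2)^c\big\rfloor .$$

Let the cells be disjoint cubes with side of order $M^{-1/s}$, and let $\nu_l$ be uniform on the concentric cube of half the side.

In a cell of infinite order, use one bump that equals one on the support of $\nu_l$. Around an atom, use a bump whose radius $r_i$ is the smaller of a quarter of the cell's side and half the distance to the nearest other atom in the cell. Since $\|x\|^{-1}$ is locally integrable for $s\ge2$, we have $\mathbb E[1/r_i]\le C\bar JM^{1/s}$. By (12),

$$\mathbb E\|g\|^2_{\mathcal H}\le C\bar J^2M^{1/c}\le C\gamma^{1-1/\beta}.$$

By Markov's inequality, (11) holds for all the regression functions with prior probability at least $0.99$. The margin and the total variation bound are as before. Proposition 8 therefore rules out recovery for $n\le1/q$, and

$$\frac1q=\frac M{96\gamma}\ge\frac{N}{C\gamma^{1-c}\log^8(1/\gamma)} .\qquad∎$$
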